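# Stochastic linear quadratic control in quasi-polynomially many arithmetic operations for rank-one noise channels with nonsingular covariance

Claude

*Autonomous unpublished manuscript*

**Abstract-** Policy iteration and primal-dual Q-learning for the stochastic linear quadratic regulator (SLQR) start from a mean-square stabilizing gain. Finding such a gain is a semidefinite feasibility problem, but the optimal cost can be doubly exponential in the dimension, and the known worst-case bounds are exponential. This paper considers discrete-time systems with rational data and positive definite weights, whose multiplicative noise enters through rank-one channels with any nonsingular covariance. This includes every system whose random coefficients have a nonsingular joint covariance. We give a deterministic algorithm that decides mean-square stabilizability exactly in $L^{O(\log L)}$ unit-cost arithmetic operations, where $L$ is the input length. For a stabilizable system it returns a stabilizing gain whose cost is within a factor $1+\varepsilon$ of optimal, at an extra factor polynomial in $\log\log(1/\varepsilon)$. No initial gain, stability margin or cost bound is assumed. An example shows that value iteration can need exponentially many steps on this class, and that every rational stabilizing gain can need exponentially many bits.

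## 1 Introduction

The SLQR problem with multiplicative noise goes back to Wonham [1]. For positive definite weights, the system is mean-square stabilizable exactly when a generalized algebraic Riccati equation (GARE) has a positive semidefinite solution, and that solution gives the optimal gain [2,3].

Much recent work asks how to compute or learn this gain. Lee and Hu [4] derived Q-learning for deterministic systems from Lagrangian duality. Jiang and Zhang [5] extended their approach to multiplicative noise and identified the resulting primal-dual method with policy iteration (PI). Both algorithms in [5] are initialized with a stabilizing gain. Other methods remove this requirement by stochastic approximation [6] or by spectrum assignment [7]. These results do not bound, in terms of the input length, the work needed to find a stabilizing gain or to show that none exists.

The formulation by linear matrix inequalities [8] does not settle this question. Ellipsoid and interior-point bounds are polynomial in the logarithm of the size of a solution, and this logarithm can be exponential in the dimension. General exact methods for semidefinite feasibility are also exponential [9], and that problem contains simple stochastic games [10]. Even for independent scalar noise channels, we know of no earlier subexponential bound for deciding stabilizability, in either the bit model or the arithmetic model.

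Three lines of earlier work are used here. First, independent channels can be analyzed with one scalar per channel [11,12], and the GARE can be treated as a fixed point of deterministic Riccati equations [13]. Second, Newton's method in unit-cost arithmetic decides exact threshold questions for branching processes [14]. Third, quasi-polynomial algorithms have recently been announced for stochastic mean-payoff games [15], following those for parity games such as [16]. To our knowledge, the search recursion of Section 3.3, with two pivot passes and a reweighting of masses, is the scheme behind the mean-payoff algorithms. We claim no novelty for that scheme, and prove it in the oracle form needed here.

The contributions are the following.

**(1)** For rational data, positive definite weights and rank-one channels with nonsingular covariance, we decide stabilizability exactly and solve the SLQR problem to any relative accuracy in quasi-polynomially many arithmetic operations (Theorem 1). For a fixed number of channels the bound is polynomial.

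**(2)** We show that PI on scalar channel prices converges quadratically with an absolute constant, up to evaluation error. A full step of relative size $\eta\le1/8$ is followed, on the same active set, by a step of size at most $3\eta^2$ (Proposition 2). The constant does not depend on the stability margin, which may be doubly exponentially small.

**(3)** Correlated channels lead to a matrix fixed-point equation, to which a coordinatewise search does not apply. We reduce it exactly to two nested scalar searches, using an auxiliary system in which the controller may pay to cancel noise.

The bounds count arithmetic operations, and their constants are not practical. A single scalar noise multiplying a matrix of rank two or more, which [5] allows, is not covered.

Section 2 states the problem and collects preliminary lemmas. Section 3 reformulates the problem, gives the algorithms and proves the main theorem. Section 4 presents an example, and Section 5 concludes.

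*Notations:* $M'$ is the transpose, $\succeq$ the semidefinite order, and $\circ$ the entrywise product. For $W\succeq0$ and $V\succ0$, the parallel sum is $W:V=W-W(W+V)^{-1}W$, so that
$$y'(W:V)y=\min_\nu\{(y-\nu)'W(y-\nu)+\nu'V\nu\}.$$
Inequalities, products, quotients, powers and logarithms of vectors are entrywise, and a scalar added to a vector is added to each entry. Logarithms have base two. We write $D_\sigma=\operatorname{diag}(\sigma)$ and $a(U)=\sum_{i\in U}a_i$.

## 2 Problem formulation and preliminaries

### 2.1 SLQR problem

Consider
$$x_{k+1}=Ax_k+Bu_k+\sum_{j=1}^N(C_jx_k+D_ju_k)w_k^j,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $w_k\in\mathbb R^N$ are independent, with mean zero and covariance $\Sigma$. Put $v_k=(x_k',u_k')'$ and $\Lambda=\operatorname{diag}(Q,R)$. The cost is $\mathbb E\sum_{k\ge0}v_k'\Lambda v_k$.

**Definition 1.** A gain $F$ is *stabilizing* if $\mathbb E\|x_k\|^2\to0$ under $u_k=Fx_k$ for every $x_0$. The system is *stabilizable* if such a gain exists.

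**Assumption 1.**

1. All data are rational, $Q\succ0$ and $R\succ0$.
2. $[C_j\ D_j]=h_jg_j'$ with $0\ne h_j\in\mathbb Q^n$ and $g_j\in\mathbb Q^{n+m}$.
3. $\Sigma\succ0$.

**Remark 1.** Suppose that an arbitrary subset of the entries of the system matrices is random, with nonsingular joint covariance. Then items 2 and 3 hold, with one channel per random entry. They also hold for independent actuator fading and for the arm-movement model in [5].

Let $H=[h_1\cdots h_N]$ and $G=[g_1\cdots g_N]$. A stabilizing gain has cost $x_0'P_Fx_0$, where $P_F$ is the unique solution of
$$P=(A+BF)'P(A+BF)+\begin{bmatrix}I\\F\end{bmatrix}'\big(\Lambda+G(\Sigma\circ H'PH)G'\big)\begin{bmatrix}I\\F\end{bmatrix}.\tag{2}$$

The next facts are standard [2,3]. They hold for any noise covariance and any positive definite stage weight, since cross terms can be removed by a preliminary feedback.

**Lemma 1.**

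(a) If $P\succeq0$ satisfies (2) with $\succeq$ in place of equality, then $F$ is stabilizing and $P_F\preceq P$.

(b) The system is stabilizable if and only if its GARE has a solution $P^*\succeq0$. This solution is unique and is the cost matrix of a stabilizing gain. Moreover, $x_0'P^*x_0$ is the least cost over adapted square-summable trajectories.

Suppose that $(A,B)$ is stabilizable. For $Y\succeq0$, let $\mathcal P(Y)$ be the optimal cost matrix of the noise-free system with stage weight $\Lambda+GYG'$. Let $\mathcal P_F(Y)$ be the corresponding cost matrix of a gain with $A+BF$ Schur stable. Then $\mathcal P_F$ is affine and $\mathcal P=\min_F\mathcal P_F$. Both maps are continuous and monotone, and both are subhomogeneous: $\mathcal P(\mu Y)\preceq\mu\mathcal P(Y)$ for $\mu\ge1$. The GARE reads
$$P^*=\mathcal P(\Sigma\circ H'P^*H).\tag{3}$$

An *operation* is an exact addition, subtraction, multiplication, division or comparison of rational numbers. Let $d=n+m+N$, let $\tau\ge2$ bound the bit length of each entry of the data, and let $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Multiply $G$ by a suitable power of two and divide $\Sigma$ by its square. We may then assume
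$$\alpha I\preceq\Sigma\preceq I,\qquad 1/\alpha\le8\kappa,$$
where $\alpha$ is a power of two. Such powers are found by repeated squaring and binary search on the exponent. Below, $\operatorname{poly}(\cdots)$ denotes a polynomial in $d$, $\log\tau$, $\log(2/\alpha)$ and the displayed arguments.

### 2.2 Deterministic LQR and near-optimal trajectories

**Lemma 2.** There is an absolute constant $c_0$ with the following property. Let $\varphi(t)$ be a prenex formula over the reals with one free variable, at most two quantifier blocks and at most $k\ge2$ variables. Suppose that its polynomials have degree at most $k$ and integer coefficients of at most $\tau_0$ bits. If $\varphi(t)$ holds for all sufficiently small $t>0$, then it holds whenever $\log(1/t)\ge\tau_02^{k^{c_0}}$.

**Proof.** Quantifier elimination [17, Theorem 14.16] replaces $\varphi$ by sign conditions on integer polynomials in $t$ whose coefficients have $\tau_0k^{O(k^2)}$ bits. By Cauchy's root bound, no nonzero polynomial among them vanishes in the stated range. ∎

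**Lemma 3.** Let $(A,B)$ be stabilizable, $K\ge4$ and $0<\delta<1$. Given a rational $Y$ with $0\preceq Y\preceq KI$, one can compute $F$ such that $A+BF$ is Schur stable and
$$\mathcal P_F(Y)\preceq(1+\delta^2)\mathcal P(Y),$$
in $\operatorname{poly}(\log\log(K/\delta))$ operations.

**Proof.** Round $K$ and $1/\delta$ up to powers of two. Remove the cross term by a preliminary feedback, obtaining $\tilde A$, $\tilde Q\succ0$ and $\tilde R\succ0$. Put
$$M_1=\begin{bmatrix}\tilde A&0\\-\tilde Q&I\end{bmatrix},\qquad M_2=\begin{bmatrix}I&B\tilde R^{-1}B'\\0&\tilde A'\end{bmatrix}.$$
By [18], the pencil $M_1-\lambda M_2$ is regular and has no eigenvalue on the unit circle. Its stable deflating subspace is the graph of $\mathcal P(Y)$.

Hence $\Omega=(M_1+M_2)^{-1}(M_1-M_2)$ has $n$ eigenvalues in each open half-plane. Let $p$ be the monic polynomial whose roots are those in the left half-plane, and write $p(\Omega)=[V_1\ V_2]$ in blocks of $n$ columns. The kernel of $p(\Omega)$ is the graph of $\mathcal P(Y)$. Thus $V_2$ has full column rank and
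$$\mathcal P(Y)=-(V_2'V_2)^{-1}V_2'V_1.$$

The routine approximates the eigenvalues of $\Omega$ within $t$. It forms $p$ from the approximations with negative real part and takes real parts of the coefficients. It then applies the last formula and the usual gain formula.

With exact eigenvalues, all inverses exist and the required inequalities hold strictly. The pairs consisting of $Y$ and an ordered list of the eigenvalues of $\Omega$ form a compact set. So for all small $t$ the following statement is true: for every $Y$ with $0\preceq Y\preceq KI$ and every list of $t$-approximations, the routine succeeds and $\|\Omega\|\le1/t$.

This is a $\forall\exists$ formula with polynomially many variables. The eigenvalue list is specified by its power sums, and inverses and semidefinite inequalities are expressed with auxiliary matrices. The matrices $\mathcal P_F(Y)$ and $\mathcal P(Y)$ are the positive semidefinite solutions of their Lyapunov and Riccati equations. Lemma 2 therefore supplies a valid $t$ with $\log\log(1/t)\le\operatorname{poly}(\log\log(K/\delta))$.

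Finally, Renegar's algorithm [19] approximates within $t$ all roots, with multiplicity, of a polynomial whose roots have modulus at most $1/t$. Its operation count is polynomial in the degree and in $\log\log(1/t)$. Apply it to the characteristic polynomial of $\Omega$. ∎

For a quadratic form $q$, write $q(\cdot,\cdot)$ for its bilinear form.

**Lemma 4.** Let $\mathcal Y$ be an affine subspace of a real vector space and $q$ a positive semidefinite quadratic form. Suppose that $y\in\mathcal Y$ satisfies $q(y)\le(1+\delta^2)\inf_{\mathcal Y}q$. Then
$$|q(y,\tilde y-y)|\le\delta\sqrt{q(y)\,q(\tilde y-y)}\qquad(\tilde y\in\mathcal Y).\tag{4}$$
If another form satisfies $|\tilde q-q|\le\omega q$ with $\omega+\delta\le1/4$, then
$$\tilde q(y)\le\big(1+6(\omega+\delta)^2\big)\inf_{\mathcal Y}\tilde q.\tag{5}$$

**Proof.** Minimizing $q$ on the line through $y$ and $\tilde y$ gives (4). Consequently
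$$\tilde q(\tilde y)\ge\tilde q(y)-2(\omega+\delta)\sqrt{q(y)q(\tilde y-y)}+\tfrac12q(\tilde y-y)\ge\tilde q(y)-2(\omega+\delta)^2q(y).$$
Since $q(y)\le2\tilde q(y)$, (5) follows. ∎

## 3 A quasi-polynomial method based on channel prices

### 3.1 Problem reformulation

We first describe the scalar maps to which the algorithms apply.

**Definition 2.** An *LQ map* is a map $T:[0,\infty)^N\to(0,\infty)^N$ of the form
$$T_i(\sigma)=\inf_{y\in\mathcal Y_i}\Big\{q_{i0}(y)+\sum_{j=1}^N\sigma_jq_{ij}(y)\Big\},$$
where each $\mathcal Y_i$ is a nonempty affine space and the $q_{ij}$ are positive semidefinite quadratic forms. A *$\delta$-evaluation* at $\sigma>0$ provides, for each $i$, the coefficients of an affine function
$$\Pi_i(p)=q_{i0}(y)+\sum_jp_jq_{ij}(y),\qquad y\in\mathcal Y_i,$$
such that $\Pi_i(\sigma)\le(1+\delta^2)T_i(\sigma)$.

An LQ map is monotone, and $T_i\le\Pi_i$ everywhere. Part (c) below supplements this primal bound with a dual bound built from the same coefficients, as in the classical Dirichlet and Thomson principles.

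**Lemma 5.** Let $T$ be an LQ map with $T(0)\ge1/K$.

(a) $T(\mu p)\le\mu T(p)-(\mu-1)/K$ for $\mu\ge1$.

(b) Let $p,\tilde p>0$ and $\epsilon\ge0$. Suppose that $T_i(p)\ge(1-\epsilon)p_i$ and $T_i(\tilde p)\le\tilde p_i$ whenever $p_i>\tilde p_i$. Then $p\le(1+\epsilon K\|p\|_\infty)\tilde p$.

(c) Let $\Pi$ be a $\delta$-evaluation at $\sigma$ with $\delta\le1/6$. For $\sigma/2\le p\le\sigma$,
$$T_i(p)\ge(1-6\delta)\frac{\Pi_i(\sigma)^2}{\Pi_i(\sigma^2/p)}.$$

**Proof.** (a) The cost of $y$ at $\mu p$ is $\mu$ times its cost at $p$, minus $(\mu-1)q_{i0}(y)$. Also $q_{i0}(y)\ge1/K$.

(b) Suppose that $\mu=\max_ip_i/\tilde p_i>1$ is attained at $i$. By (a),
$$(1-\epsilon)p_i\le T_i(\mu\tilde p)\le p_i-(\mu-1)/K.$$

(c) Write $q_p=q_{i0}+\sum_jp_jq_{ij}$, and let $y$ define $\Pi_i$. It suffices to bound $q_p(\tilde y)$ for those $\tilde y$ with $q_p(\tilde y)\le q_p(y)$. For these, $q_\sigma(\tilde y)\le2q_\sigma(y)$, so $q_\sigma(\tilde y-y)\le9q_\sigma(y)$. By (4) and the Cauchy–Schwarz inequality,
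$$(1-3\delta)^2q_\sigma(y)^2\le q_\sigma(y,\tilde y)^2\le q_{\sigma^2/p}(y)\,q_p(\tilde y).\qquad∎$$

For the rest of this subsection, assume that (1) is stabilizable. Split the covariance as $\Sigma=\Sigma_0+\alpha I$. We replace the independent part $\alpha I$ by prices $\sigma$, and we add an input $\nu_k\in\mathbb R^N$ that can cancel the remaining noise.

**Auxiliary problem.** Let $\tilde w_k$ be white noise with covariance $\Sigma_0$, and let $\chi\in\{8/\alpha,\infty\}$. Subject to
$$x_{k+1}=Ax_k+Bu_k+\sum_jh_j(g_j'v_k-\nu_k^j)\tilde w_k^j,$$
minimize
$$\mathbb E\sum_{k\ge0}\Big[v_k'\Lambda v_k+\sum_j\sigma_j\big(\alpha(g_j'v_k)^2+\chi(\nu_k^j)^2\big)\Big]$$
over adapted square-summable $(v,\nu)$. When $\chi=\infty$, the input $\nu$ and its cost are absent.

Let $T_i^\chi(\sigma)$ be the infimum from $x_0=h_i$. Since $\Sigma_0\preceq\Sigma$, admissible trajectories exist. Thus $T^\chi$ is an LQ map, with $T_i^\chi(0)\ge h_i'Qh_i$ and $T^{8/\alpha}\le T^\infty$.

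For $\sigma>0$ define
$$\mathcal W(Y)=\Sigma_0\circ H'\mathcal P(Y)H,\qquad \Phi^\chi_\sigma(Y)=\big(\mathcal W(Y):\chi D_\sigma\big)+\alpha D_\sigma,$$
where the parallel sum equals $\mathcal W(Y)$ if $\chi=\infty$. Let $\bar Y$ be a fixed point of $\Phi^\chi_\sigma$. Minimizing first over $\nu$ shows that $\mathcal P(\bar Y)$ solves the auxiliary GARE. By Lemma 1,
$$T_i^\chi(\sigma)=h_i'\mathcal P(\bar Y)h_i.\tag{6}$$
If $\Phi^\chi_\sigma(Y)\preceq Y$, monotone iteration gives a fixed point $\bar Y\preceq Y$. In particular, for $\chi=8/\alpha$ there is always a fixed point $\bar Y\preceq(9/\alpha)D_\sigma$.

Put $\sigma_i^*=h_i'P^*h_i$ and $Y^*=\Sigma\circ H'P^*H$. By (3), $Y^*$ is a fixed point of $\Phi^\infty_{\sigma^*}$. Hence
$$T^\infty(\sigma^*)=\sigma^*.$$
The task is to find $\sigma^*$. We will be able to evaluate $T^\infty$ efficiently only where its matrix fixed point is comparable to $D_\sigma$. The next lemma uses $T^{8/\alpha}$ to identify such places.

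**Lemma 6.** Suppose that $s>0$ satisfies $T^{8/\alpha}(s)\le2s$, as $s=\sigma^*$ does. If $\mu\ge1$ and $s/\mu\le\sigma\le\mu s$, then $\Phi^\infty_\sigma$ has a fixed point $\bar Y\preceq6\mu^2D_\sigma$.

**Proof.** Let $Y$ be a fixed point of $\Phi_s^{8/\alpha}$ and $W=\mathcal W(Y)$. Since $\Sigma_0\preceq I$, the Schur product theorem and (6) give $W\preceq2D_s$. Therefore
$$W:(8/\alpha)D_s\succeq W-(\alpha/8)WD_s^{-1}W\succeq W-(\alpha/2)D_s.$$
It follows that $W+(\alpha/2)D_s\preceq Y\preceq3D_s$. By subhomogeneity,
$$\Phi^\infty_\sigma(2\mu Y)\preceq2\mu W+\alpha\mu D_s\preceq2\mu Y\preceq6\mu^2D_\sigma.\qquad∎$$

**Proposition 1.** Let $\sigma\in[1/K,K]^N$ be rational, with $K\ge4$, and let $0<\delta<1$. Suppose that $\Phi=\Phi^\chi_\sigma$ has a fixed point $\bar Y\preceq\beta D_\sigma$, where $\beta\ge1$ is known. Then $\operatorname{poly}(\log2\beta,\log\log(K/\delta))$ operations suffice to compute a stabilizing linear policy for the auxiliary problem with cost matrix at most $(1+\delta^2)\mathcal P(\bar Y)$. They also give a $\delta$-evaluation of $T^\chi$ at $\sigma$.

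**Proof.** Put $\Theta=\beta/\alpha$.

**Step 1: affine upper bounds.** Given $Y$, obtain $F$ from Lemma 3 with an accuracy $\delta_0$. Put $W=\Sigma_0\circ H'\mathcal P_F(Y)H$ and $E=(W+\chi D_\sigma)^{-1}W$. Define
$$\Phi_{F,E}(X)=(I-E)'\big(\Sigma_0\circ H'\mathcal P_F(X)H\big)(I-E)+\chi E'D_\sigma E+\alpha D_\sigma.$$
For $\chi=\infty$, take $E=0$ and omit the middle term. Then $\Phi\preceq\Phi_{F,E}$ everywhere, and $\Phi_{F,E}(Y)\preceq(1+\delta_0^2)\Phi(Y)$. Being a minimum of affine maps of this form, $\Phi$ is concave.

**Step 2: a coarse solution.** The convex set $\mathcal K=\{Y:0\preceq Y\preceq\Phi(Y)\}$ has greatest element $\bar Y$. Indeed, let $Y\in\mathcal K$ and let $\mu$ be least with $Y\preceq\mu\bar Y$. If $\mu>1$, then
$$Y\preceq\Phi(\mu\bar Y)\preceq\mu\bar Y-(\mu-1)\alpha D_\sigma,$$
which contradicts minimality.

Rescale by a diagonal congruence, with powers of two as entries, so that $D_\sigma$ lies between $I$ and $4I$. In these coordinates $\mathcal K$ contains the ball of radius $\alpha/2$ about $(\alpha/2)I$, and it lies in $\{0\preceq Y\preceq4\beta I\}$.

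To test a matrix $Y$ of the latter set for membership, check whether $Y\preceq\Phi_{F,E}(Y)$. If not, $Y\notin\mathcal K$. If so, concavity gives
$$\Phi((1-t)Y)\succeq(1-t)Y-\delta_0^2Y+t\alpha D_\sigma,$$
so $(1-t)Y\in\mathcal K$ for $t=4\Theta\delta_0^2<1$. Choosing $\delta_0$ to match the requested tolerance gives a weak membership oracle.

By [20, Section 4.3], a linear function can be weakly optimized over a convex body with a known inner ball and outer radius in oracle-polynomial time. Maximize the trace. For $Y\in\mathcal K$ we have $\|\bar Y-Y\|\le\operatorname{Tr}(\bar Y-Y)$, and $\bar Y\succeq\alpha I$. Within the stated operation bound we therefore obtain $Y$ with
$$(1+\omega)^{-1}\bar Y\preceq Y\preceq(1+\omega)\bar Y\tag{7}$$
for $\omega=1/(200\Theta)$.

**Step 3: quadratic refinement.** Fix $\delta_0=\delta/(200\Theta)$. Suppose that (7) holds with $\delta_0\le\omega\le1/(200\Theta)$, and construct $F,E$ at $Y$. By (5),
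$$\mathcal P_F(\bar Y)\preceq(1+24\omega^2)\mathcal P(\bar Y).$$
Also $-2\omega W\preceq\mathcal W(\bar Y)-W\preceq2\omega W$, and $E$ is exactly optimal for $W$. A second use of (5) gives
$$\bar Y\preceq\Phi_{F,E}(\bar Y)\preceq(1+24\omega^2)^2\bar Y\preceq(1+50\omega^2)\bar Y.$$

The constant term of $\Phi_{F,E}$ is at least $\alpha D_\sigma\succeq\bar Y/\Theta$. Its linear part $\mathcal L$ is positive and therefore satisfies $\mathcal L(\bar Y)\preceq(1-1/(2\Theta))\bar Y$. Summing the Neumann series shows that $\Phi_{F,E}$ has a unique fixed point $Y^+$, with
$$\bar Y\preceq Y^+\preceq(1+100\Theta\omega^2)\bar Y.$$
It is found by solving a linear system.

Replace $Y$ by $Y^+$ and repeat. The quantity $100\Theta\omega\le1/2$ is squared each time, until $\omega=\delta_0$. This takes $O(\log\log(1/\delta_0))$ steps.

After one further step, the policy $u=Fx$, $\nu=EG'v$ has the Lyapunov solution
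$$\mathcal P_F(Y^+)\preceq(1+100\Theta\delta_0^2)(1+24\delta_0^2)\mathcal P(\bar Y)\preceq(1+\delta^2)\mathcal P(\bar Y).$$
It is stabilizing by Lemma 1. Solving one Lyapunov equation for each of the $N+1$ cost components gives the $\delta$-evaluation. ∎

### 3.2 Policy iteration in a box

Let $T$ be an LQ map with $T(0)\ge1/K$, where $K\ge4$. For $z\in\mathbb Z^N$ and an integer $\ell\ge1$, put $\sigma^\pm=2^{z\pm\ell}$, and assume $\sigma^+\le K$. By Tarski's fixed-point theorem, there is a vector
$$\sigma^\square=\max\{\sigma^-,\min\{\sigma^+,T(\sigma^\square)\}\}.$$

**Algorithm 1 (PI in a box).** Given $0<\epsilon\le1$, set $\delta=\epsilon/(32K^4)$ and $\theta=24\delta K^2$. Each index is idle, active or frozen.

1. Set $\sigma=\sigma^+$ and declare every index idle.
2. Obtain a $\delta$-evaluation at $\sigma$. For each $i$, keep as $\Pi_i$ the new function or the previous one, whichever is smaller at $\sigma$.
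3. Activate each idle $i$ with $\Pi_i(\sigma)<\sigma_i$.
4. Solve $s_i=\Pi_i(s)$ for active $i$, with $s_i=\sigma_i$ otherwise. Put $\eta_i=1-s_i/\sigma_i$ and $\eta=\max_i\eta_i$. If $\eta\le\theta$, return $\sigma$.
5. Move $\sigma$ along the segment to $s$, as far as $\sigma\ge\sigma^-$ permits. Freeze each index that reaches $\sigma_i^-$. Go to line 2.

**Proposition 2.** Algorithm 1 stops after $O(N\ell\log\log(K/\epsilon))$ iterations and returns $\sigma$ with $\sigma^\square\le\sigma\le(1+\epsilon)\sigma^\square$.

**Proof. Step 1: invariants.** We claim that $\Pi_i(\sigma)\le\sigma_i$ for every non-idle $i$. Lines 2 and 3 preserve this. The constant terms of the $\Pi_i$ are positive, so the nonnegative matrix of the system in line 4 has spectral radius below one. Hence $s$ exists and $0<s\le\sigma$. In line 5, the inequality persists for active indices because it holds at both ends of the segment. It persists for frozen indices because $\sigma$ decreases.

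Lemma 5(b), with $p=\sigma^\square$ and $\tilde p=\sigma$, now gives $\sigma^\square\le\sigma$.

At termination, every unfrozen $i$ has $\Pi_i(\sigma)\ge(1-\theta)\sigma_i$, and so $T_i(\sigma)\ge(1-25\delta K^2)\sigma_i$. Lemma 5(b), with the two vectors exchanged, gives $\sigma\le(1+25\delta K^4)\sigma^\square$.

**Step 2: quadratic convergence.** Call an iteration *regular* if it activates and freezes no index. Consider two consecutive regular iterations with step sizes $\eta\le1/8$ and $\eta^+$. We show that
$$\eta^+\le3\eta^2+6\delta K^2.\tag{8}$$

Use the quantities of the first iteration. Put $\lambda=1/(1-2\eta)$ and $p_i=\sigma_i/(1+\lambda\eta_i)$. For active $i$, let $\gamma_i=1-\Pi_i(\sigma)/\sigma_i\ge0$. Since $\sigma^2/p=\sigma+\lambda(\sigma-s)$ and $\Pi_i$ is affine,
$$\Pi_i(\sigma^2/p)=\sigma_i\big(1-\gamma_i+\lambda(\eta_i-\gamma_i)\big).$$
Moreover,
$$(1-\gamma_i)^2(1+\lambda\eta_i)-\big(1-\gamma_i+\lambda(\eta_i-\gamma_i)\big)\ge\gamma_i\big(\lambda(1-2\eta_i)-1\big)\ge0.$$
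Lemma 5(c) therefore gives $T_i(p)\ge(1-6\delta)p_i$ for active $i$.

Let $s^+$ be the solution in line 4 of the second iteration. It equals $p$ outside the active set and satisfies $T_i(s^+)\le s_i^+$ on that set. By Lemma 5(b), $p\le(1+6\delta K^2)s^+$. On the other hand,
$$\frac{p_i}{s_i}=\frac1{(1+\lambda\eta_i)(1-\eta_i)}\ge1-(\lambda-1)\eta\ge1-3\eta^2.$$
The second iteration starts from $s$, so (8) follows.

**Step 3: counting.** At most $2N$ iterations are not regular. A regular iteration with $\eta>1/8$ multiplies some coordinate by less than $7/8$, so there are $O(N\ell)$ of them. In any run of the remaining iterations, (8) gives $\eta^+\le\max\{4\eta^2,\theta\}$. Such a run has length $O(\log\log(1/\theta))$. ∎

Suppose now that $T$ has a fixed point $2^{\xi^*}$, possibly far outside the box. Define
$$e^\pm(z)=\pm(\xi^*-z),\qquad M^\pm(z)=\max_ie_i^\pm(z),\qquad U^\pm(z,r)=\{i:e_i^\pm(z)\ge M^\pm(z)-r\}.$$
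Thus $U^+$ contains the coordinates that $z$ underestimates most, and $U^-$ those that it overestimates most.

**Lemma 7.** Run Algorithm 1 with $\epsilon=1$ and put $S=\{i:\sigma_i>2^{z_i}\}$. If $M^+(z)\ge\ell$, then $U^+(z,\ell-1)\subseteq S$. If $M^-(z)\ge\ell$, then $U^-(z,\ell-1)\cap S=\emptyset$.

**Proof.** In the first case, let $p=2^{\xi^*+\ell-M^+(z)}$. Then $p\le\sigma^+$, and $T(p)\ge p$ by Lemma 5(a). Lemma 5(b) gives $p\le\sigma^\square$. On $U^+(z,\ell-1)$ we have $p_i\ge2^{z_i+1}$.

In the second case, let $\tilde p=2^{\xi^*-\ell+M^-(z)}$. Then $\tilde p\ge\sigma^-$ and $T(\tilde p)\le\tilde p$, so $\sigma^\square\le\tilde p$. On $U^-(z,\ell-1)$ we have $\tilde p_i\le2^{z_i-1}$.

Both claims follow from $\sigma^\square\le\sigma\le2\sigma^\square$. ∎

### 3.3 Global search

In this subsection $\xi^*\in\mathbb R^N$ is any unknown vector.

**Definition 3.** A *local test with offset $c\ge0$* takes $z\in\mathbb Z^N$ and returns a set $S$. If $M^+(z)\ge c$, then $S$ contains $U^+(z,16)$. If $M^-(z)\ge c$, then $S$ is disjoint from $U^-(z,16)$.

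The following recursion extends a local test to larger radii. The radius $r$ is a power of two. The masses $a,b$ are positive vectors whose product $a_ib_i$ does not depend on $i$.

**Algorithm 2 ($\operatorname{Sep}(z,r,a,b)$).**

1. If $a_1b_1>1$, return $\{i:a_i\le1\}$. Otherwise, if $r\le16$, return the local test at $z$.
2. Set $\rho=r/32$ and $\tilde z=z$.
3. Compute $S=\operatorname{Sep}(\tilde z,\rho,\frac43a,b)$. Add $\rho$ to each $\tilde z_i$ with $i\in S$ and $\tilde z_i<z_i+4r$. Repeat until nothing changes.
4. Compute $S=\operatorname{Sep}(\tilde z,\rho,a,\frac43b)$. Subtract $\rho$ from each $\tilde z_i$ with $i\notin S$ and $\tilde z_i>z_i-4r$. Repeat until nothing changes.
5. Compute $S_1=\operatorname{Sep}(\tilde z,r/2,a,b)$.
6. Put $(\tilde a_i,\tilde b_i)=(\frac23a_i,2b_i)$ on $S_1$ and $(2a_i,\frac23b_i)$ elsewhere. Compute $S_2=\operatorname{Sep}(z,r,\tilde a,\tilde b)$.
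7. Return $\{i:\tilde z_i-z_i\ge3r\}\cup\{i\in S_2:\tilde z_i-z_i>-3r\}$.

**Proposition 3.** Let $r_0\ge4$ be a power of two with $\|\xi^*\|_\infty\le18r_0$. Given a local test with offset $c$, one can find $z\in\mathbb Z^N$ with $\|z-\xi^*\|_\infty\le c+18$. This takes $(N\log r_0)^{O(\log(N+1))}$ operations and tests, and every tested point has maximum norm at most $26r_0$.

**Proof. Step 1: the specification.** Say that a call is *$+$valid* if $M^+(z)\ge c+8r$ and $a(U^+(z,16r))\le1$. Define *$-$valid* in the same way, using $M^-$, $U^-$ and $b$. We prove by induction on the recursion that a $+$valid call returns a superset of $U^+(z,r)$, and that a $-$valid call returns a set disjoint from $U^-(z,r)$. Termination is shown in Step 2.

Suppose $a_1b_1>1$. In a $+$valid call, each $i\in U^+(z,r)$ has $a_i\le1$. In a $-$valid call, each $i\in U^-(z,r)$ has $b_i\le1$ and hence $a_i>1$. The other base case follows from Definition 3.

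In the recursive case $\|\tilde z-z\|_\infty\le4r$ throughout, so
$$M^\pm(\tilde z)\ge M^\pm(z)-4r,\qquad U^\pm(\tilde z,8r)\subseteq U^\pm(z,16r).\tag{9}$$
Thus the calls in lines 4 and 5 inherit $+$validity, and those in lines 3 and 5 inherit $-$validity.

Let the parent call be $+$valid. Line 3 does not increase $M^+$. Consider its last subcall. If that subcall is $+$valid, a maximizer of $e^+(\tilde z)$ belongs to $S$ but is not raised, so it has reached $z_i+4r$. Otherwise the mass condition fails. Hence
$$M^+(\tilde z)\le M^+(z)-4r\quad\text{or}\quad a(U^+(\tilde z,r/2))>3/4.\tag{10}$$
Line 4 never lowers a coordinate in $U^+(\tilde z,\rho)$. It therefore keeps $M^+$ constant and can only enlarge $U^+(\tilde z,r/2)$. So (10) and $M^+(\tilde z)\le M^+(z)$ hold after line 4.

For $i\in U^+(z,r)$,
$$\tilde z_i-z_i\ge M^+(z)-r-M^+(\tilde z)\ge-r.$$
Under the first alternative of (10), this difference is at least $3r$, so $i$ is returned. Under the second, $S_1$ contains $U^+(\tilde z,r/2)$. By (9), the part of $U^+(z,16r)$ outside $S_1$ then has $a$-mass below $1/4$. Consequently
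$$\tilde a(U^+(z,16r))\le\tfrac23+\tfrac43\cdot\tfrac14=1.$$
The call in line 6 is $+$valid, so $i\in S_2$, and again $i$ is returned.

Let the parent call be $-$valid. Line 3 never raises a coordinate in $U^-(\tilde z,\rho)$, so it keeps $M^-$ constant. Line 4 does not increase $M^-$, and its last subcall gives
$$M^-(\tilde z)\le M^-(z)-4r\quad\text{or}\quad b(U^-(\tilde z,r/2))>3/4.$$
Each $i\in U^-(z,r)$ satisfies $\tilde z_i-z_i\le r$. Under the first alternative it satisfies $\tilde z_i-z_i\le-3r$. Under the second, $S_1$ misses $U^-(\tilde z,r/2)$, so the same mass calculation makes line 6 $-$valid, and $i\notin S_2$. In both cases $i$ is not returned.

**Step 2: cost.** A call has at most one child with the same product $a_ib_i$, and that child has half the radius. Each of its other children, of which there are at most $384N+3$, multiplies the product by $4/3$. Starting from $a_i=b_i=1/N$, a branch contains at most $k=O(\log(N+1))$ steps of the second kind. The recursion tree therefore has at most $((384N+3)(1+\log r))^{k+1}$ nodes. All their centers lie within $4r+2r+\cdots\le8r$ of $z$.

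**Step 3: locating $\xi^*$.** Start from $z=0$. For $r=r_0,r_0/2,\dots,2$, do the following 18 times. Call $\operatorname{Sep}$ with all masses equal to $1/N$. Add $r/2$ to the returned coordinates and subtract $r/2$ from the others.

The mass conditions hold automatically. By Step 1, each update replaces $M^\pm$ by a number at most $\max\{M^\pm-r/2,\ c+8.5r\}$. Each stage thus improves the error bound from $c+18r$ to $c+9r$. The total movement is at most $18r_0$. ∎

### 3.4 Main result

**Theorem 1.** There is a deterministic algorithm which, given data satisfying Assumption 1 and a rational $\varepsilon\in(0,1)$, decides whether (1) is stabilizable. If it is, the algorithm returns a stabilizing gain $F$ with
$$P^*\preceq P_F\preceq(1+\varepsilon)P^*.$$
The number of operations is at most
$$(d+\log\tau)^{O(\log(N+1))}\,\big(\log2\kappa+\log\log(4/\varepsilon)\big)^{O(1)}.$$
In particular, stabilizability under Assumption 1 is decided in $L^{O(\log L)}$ operations, where $L$ is the total input length.

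**Proof.** In Steps 1–4, assume that (1) is stabilizable.

**Step 1: an a priori range.** Apply Lemma 2 to the statement that (2) holds for some $F$ and some $P\succeq0$ with $t\operatorname{Tr}P\le1$. This bounds $P^*$. We obtain a computable power of two $r_0\ge256$, with $\log r_0\le(d+\log\tau)^{O(1)}$, such that
$$2^{-r_0}\le h_i'Qh_i\le\sigma_i^*\le2^{r_0}.$$
Put $\xi^*=\log\sigma^*$ and $K=2^{64r_0}$. All prices at which evaluations are requested below lie in $[1/K,K]$. The symbols $e^\pm$, $M^\pm$ and $U^\pm$ refer to this $\xi^*$.

**Step 2: reaching a region where $T^\infty$ can be evaluated.** Fix $z\in\mathbb Z^N$ with $\|z\|_\infty\le26r_0$, and let
$$\tilde T(\sigma)=2^z+\tfrac12T^{8/\alpha}(\sigma).$$
This is an LQ map, because the constant can be represented by an extra coordinate fixed to one.

Put $\mu=\max\{1,2^{M^-(z)}\}$. Then $2^z\le\mu\sigma^*$, and Lemma 5(a) gives $\tilde T(2\mu\sigma^*)\le2\mu\sigma^*$. By Tarski's theorem, $\tilde T$ has a fixed point $s$ with
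$$2^z\le s\le2\mu\sigma^*,\qquad T^{8/\alpha}(s)\le2s.$$
In particular, $\|\log s\|_\infty\le29r_0$.

Proposition 1, with $\beta=9/\alpha$, evaluates $\tilde T$ throughout $[1/K,K]^N$. Lemma 7 with $\ell=17$ then gives a local test for $\log s$ with offset 17. Proposition 3, with initial radius $2r_0$, finds $\hat z\in\mathbb Z^N$ with $\|\hat z-\log s\|_\infty\le35$. Thus
$$z-35\le\hat z\le\xi^*+36+\max\{0,M^-(z)\}.\tag{11}$$
By Lemma 6, Proposition 1 applies to $T^\infty$ throughout the box $[2^{\hat z-104},2^{\hat z+104}]$, with an absolute constant $\beta$.

**Step 3: a local test for $\xi^*$.** Apply Lemma 7 to $T^\infty$ at $\hat z$ with $\ell=104$, obtaining a set $\hat S$. Return
$$S=\hat S\cup\{i:\hat z_i-z_i>52\}.$$
We check that this is a local test at $z$ with offset 172.

Suppose that $M^+(z)\ge172$ and $i\in U^+(z,16)$. If $\hat z_i-z_i>52$, then $i\in S$. Otherwise $e_i^+(\hat z)\ge M^+(z)-68\ge104$. By (11), $M^+(\hat z)\le M^+(z)+35$. Hence $i\in U^+(\hat z,103)\subseteq\hat S$.

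Suppose that $M^-(z)\ge172$ and $i\in U^-(z,16)$. By (11), $M^-(\hat z)\le M^-(z)+36$, which gives $\hat z_i-z_i\le52$. Also $e_i^-(\hat z)\ge M^-(z)-51\ge104$. Hence $i\in U^-(\hat z,87)$, so $i\notin\hat S$ and $i\notin S$.

Proposition 3 now finds $z\in\mathbb Z^N$ with $\|z-\xi^*\|_\infty\le190$.

**Step 4: the gain.** Put $\varepsilon_0=\varepsilon/2$ and $\varepsilon_1=\varepsilon_0/(10K^2)$. Run Algorithm 1 for $T^\infty$ at $z$, with $\ell=190$ and accuracy $\varepsilon_1$. Lemma 6 with $s=\sigma^*$ justifies the evaluations. The box contains $\sigma^*$, so we may take $\sigma^\square=\sigma^*$. The output satisfies $\sigma^*\le\sigma\le(1+\varepsilon_1)\sigma^*$.

Let $\hat\sigma=(1+\varepsilon_0)\sigma$ and $\mu_1=(1+\varepsilon_0)(1+\varepsilon_1)$. Apply Proposition 1 at $\hat\sigma$, with $\chi=\infty$ and $\delta=\varepsilon_1$. This gives a gain $F$ with auxiliary cost matrix $\hat P$. Note that $(1+\varepsilon_1^2)\mu_1\le1+\varepsilon_0+5\varepsilon_1$. Since $\hat\sigma\le\mu_1\sigma^*$, Lemma 5(a) yields
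$$h_i'\hat Ph_i\le(1+\varepsilon_1^2)\big(\mu_1-\varepsilon_0/K^2\big)\sigma_i^*\le(1+\varepsilon_0)\sigma_i^*\le\hat\sigma_i.$$
Therefore
$$\Sigma_0\circ H'\hat PH+\alpha D_{\hat\sigma}\succeq\Sigma\circ H'\hat PH.$$
The auxiliary Lyapunov equation now shows that $\hat P$ satisfies (2) with $\succeq$. By Lemma 1, $F$ stabilizes (1). The auxiliary optimal cost matrix at $\sigma^*$ is $P^*$, so
$$P_F\preceq\hat P\preceq(1+\varepsilon_1^2)\mu_1P^*\preceq(1+\varepsilon)P^*.$$

**Step 5: cost and decision.** The two nested searches call Algorithm 1 at most $(N\log r_0)^{O(\log(N+1))}$ times. By Propositions 1 and 2, each call has polynomial cost in $d$, $\log\tau$ and $\log2\kappa$. Only Step 4 depends on $\varepsilon$. This proves the operation bound for stabilizable systems.

On an arbitrary input, run the procedure with this bound as a clock. Answer "not stabilizable" if the clock expires or an operation is undefined. If a gain is produced, accept it exactly when (2) has a unique solution and that solution is positive definite; otherwise answer "not stabilizable". By Lemma 1 an accepted gain is stabilizing, and by Steps 1–4 every stabilizable input is accepted.

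The last claim follows because $\log\kappa\le L^{O(1)}$ for a nonsingular rational $\Sigma$. ∎

**Remark 2.** Store each number as a pair of arithmetic circuits for its numerator and denominator. Each comparison then becomes a sign test for an integer given by a circuit, which is the problem PosSLP [21]. Stabilizability under Assumption 1 is therefore decidable in quasi-polynomial Turing time with a PosSLP oracle.

**Remark 3.** In the partially model-free setting of [5], the noise coefficients are known and $A,B$ are not. The exact one-step means from $n+m$ linearly independent initial pairs $(x_0,u_0)$ determine $[A\ B]$. With such exact data, Theorem 1 removes the need for an initial stabilizing gain under Assumption 1. No finite-sample guarantee is claimed.

## 4 Example

This section shows that doubly exponential costs occur under Assumption 1. The construction is in the spirit of Khachiyan's semidefinite programs with very large solutions; see [9,10].

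Take $n=m+1$, $N=2m$, and $Q=I$, $R=I$, $\Sigma=I$. Let
$$\begin{aligned}x^j_{k+1}&=x^j_k+u^j_k+x_k^{j+1}w_k^j\quad(1\le j<m),\\ x^m_{k+1}&=x^m_k+u^m_k+2x_k^{m+1}w_k^m,\\ x^{m+1}_{k+1}&=\sum_{j=1}^mu_k^jw_k^{m+j}.\end{aligned}$$
For $P=\operatorname{diag}(p_1,\dots,p_{m+1})$, put $p_0=0$ and $t=1+p_{m+1}$. The GARE becomes
$$p_j^2=(1+p_{j-1})(p_j+t)\quad(1\le j\le m),\qquad t=2+4p_m.$$

For each $t\ge1$, the first $m$ equations define positive continuous functions $p_j(t)$ with
$$\sqrt{(1+p_{j-1})t}\le p_j\le1+p_{j-1}+\sqrt{(1+p_{j-1})t}.$$
By induction, $p_m(t)\ge t^{1-2^{-m}}$, and $p_m(t)=o(t)$ as $t\to\infty$. The last equation thus has a solution by the intermediate value theorem, so the system is stabilizable. This solution satisfies $t\ge4t^{1-2^{-m}}$. Hence
$$\lambda_{\max}(P^*)\ge4^{2^m}-1.$$

Under zero input, $\mathbb E\|x_{k+1}\|^2\le4\,\mathbb E\|x_k\|^2$. The $k$th value iterate from zero is therefore at most $\frac13(4^k-1)I$. Value iteration needs more than $2^m$ steps to come within a factor two of $P^*$.

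Next, suppose that a rational stabilizing gain has entries of at most $\tau_F$ bits. Cramer's rule applied to (2) gives $\log\lambda_{\max}(P_F)\le m^{O(1)}\tau_F$. Since $P_F\succeq P^*$, we get $\tau_F\ge2^m/m^{O(1)}$. No algorithm can therefore write a stabilizing gain as binary fractions in quasi-polynomial time, which is why Theorem 1 counts arithmetic operations. On this family it finds a gain within a factor two of optimal in $m^{O(\log m)}$ operations.

## 5 Conclusion

For rational systems with positive definite weights and rank-one noise channels of nonsingular covariance, mean-square stabilizability can be decided exactly, and a near-optimal gain computed, in quasi-polynomially many arithmetic operations. A primal-dual estimate makes local PI insensitive to the stability margin. A global search makes the method insensitive to the size of the optimal cost.

Two questions remain open. The first is whether the operation count can be made polynomial. The second concerns singular covariance, which would include a single noise multiplying a matrix of higher rank. There the splitting $\Sigma=\Sigma_0+\alpha I$ is unavailable, and a search would have to locate the directions of the matrix weight as well as its scales.
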